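# A Short Proof of Convergence for PAC-Private Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sridhar, Zhu and Devadas proved that a step of PAC-private gradient descent multiplies the squared error by at most $1-\eta\mu$ in expectation, up to a variance term set by the privacy budget. We give a short proof of this theorem directly from the definitions. One bias-variance identity removes all of the randomness. In one dimension, where their algorithm is defined, what remains is a bound on a single slope. In any dimension, it is the sum of three inequalities on an isosceles triangle. The proof needs no co-coercivity, no bound on the gradient norm and no second derivative. It also gives the optimal factor $(1-\eta\mu)^2$ for every smooth, strongly convex objective.**

## 1. Introduction

PAC Privacy [2], [3] protects a computation by adding noise in proportion to its variance over random subsets of the data. Sridhar, Zhu and Devadas [1] observed that this makes privacy part of the bias-variance tradeoff, so that hyperparameters can be tuned to the privacy budget. Their main convergence theorem [1, Theorem 4] bounds the error of PAC-private gradient descent. Their finite-horizon guarantee and their choice of step size both rest on it.

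The proof in [1] expands the squared error, computes three expectations, and bounds the squared gradient by citing co-coercivity. A separate lemma establishes unbiasedness by conditioning on the size of the sample. For the deterministic part, the simplest alternative we know under the same hypotheses is the first proof of [4, Theorem 3.6]. It also expands the square, and it too needs an auxiliary inequality for the squared gradient.

We avoid that term altogether by bounding the *length* of the expected error. A length is an inner product with a suitable direction, and so it is linear in the gradient.

**Contributions.**

1) We give a self-contained proof of [1, Theorem 4] in every dimension, including its unbiasedness lemma. The only analytic tools are the Cauchy–Schwarz inequality and the one-variable mean value theorem.
2) The same proof replaces $1-\eta\mu$ by the optimal factor $(1-\eta\mu)^2$, which [1] notes only for quadratics.

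The optimal factor is classical for noiseless gradient descent. We also borrow our two main devices: the slope argument comes from stochastic approximation [5], and the equidistant point appears in [6]. Our contribution is the short route through them to the theorem.

**Paper Organization.** Section 2 recalls how PAC Privacy calibrates noise. Section 3 states and proves the theorem, and the whole proof is in Section 3.2. Section 4 compares it with earlier proofs, and Section 5 concludes.

## 2. Preliminaries on PAC Privacy

Let $S$ be a secret random subset of the data and let $\mathcal M(S)$ be a real-valued output. For a budget $B>0$, the private release is

$$\mathcal M(S)+\Delta,\qquad \Delta\sim\mathcal N\Big(0,\frac{1}{2B}\mathsf{Var}[\mathcal M(S)]\Big),$$

with $\Delta$ independent of $S$. Its mutual information with $S$ is at most $B$ [2], [3]. This fact explains the noise level below, but our proofs do not use it.

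For a random vector $Z$, write $\mathsf{Var}[Z]=\sum_j\mathsf{Var}[Z_j]$. Summing the scalar bias-variance identity over the coordinates gives

$$\mathbb E\|Z\|^2=\|\mathbb E Z\|^2+\mathsf{Var}[Z].\tag{1}$$

## 3. Gradient Descent

### 3.1. Problem Setup

Let $\phi_1,\dots,\phi_n:\mathbb R^d\to\mathbb R$ be differentiable losses, and put

$$f=\frac1n\sum_{i=1}^n\phi_i,\qquad f_S=\frac1{|S|}\sum_{i\in S}\phi_i .$$

We assume that $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. In the standard form, this means that for all $x,y$,

$$\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|,\tag{2}$$

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2.\tag{3}$$

In [1] these properties are assumed for each $\phi_i$, which implies them for $f$. Adding (3) to its copy with $x$ and $y$ exchanged gives

$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge\mu\|y-x\|^2,\tag{4}$$

so $\mu\le L$. Let $w^*$ be the minimizer of $f$, so that $\nabla f(w^*)=0$.

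At iteration $t$, the algorithm draws a fresh subset $S$. It keeps each example with probability $1/2$, and draws again if the result is empty. It then sets

$$w_{t+1}=w_t-\eta\big(\nabla f_S(w_t)+\Delta_t\big).$$

Given $w_t$, the noise $\Delta_t$ is a centered Gaussian independent of $S$, and its $j$-th coordinate has variance $C\,\mathsf{Var}_S[\partial_jf_S(w_t)]$. Here $C=1/(2B_{\mathsf{epoch}})$, where $B_{\mathsf{epoch}}$ is the budget per iteration and coordinate.

The algorithm is defined in [1] for $d=1$ and extended to $d>1$ by drawing a separate subset for each coordinate. Our proof computes means and variances one coordinate at a time, so it covers both separate and shared subsets.

Write $e_t=w_t-w^*$ and $V_t=\mathsf{Var}_S[\nabla f_S(w_t)]$.

### 3.2. Convergence Guarantees

We first separate the bias of a step from its variance.

**Lemma 1.** *For every step size $\eta$,*

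$$\mathbb E\big[\|e_{t+1}\|^2\mid w_t\big]=\|e_t-\eta\nabla f(w_t)\|^2+\eta^2(C+1)V_t .$$

*Proof.* Condition on $w_t$. The $n$ weights $\mathbf 1_{i\in S}/|S|$ sum to one and, by symmetry, have equal means. Each therefore has mean $1/n$, so $\nabla f_S(w_t)$ has mean $\nabla f(w_t)$. The noise is centered and independent of $S$. Hence $e_{t+1}$ has mean $e_t-\eta\nabla f(w_t)$ and variance $\eta^2(V_t+CV_t)$. Apply (1). □

We next show that the bias contracts.

**Lemma 2.** *For $0\le\eta\le1/L$ and every $w\in\mathbb R^d$,*

$$\|w-w^*-\eta\nabla f(w)\|\le(1-\eta\mu)\|w-w^*\|.$$

For $d=1$ this is immediate. By (2) and (4), $f'(w)=h\,(w-w^*)$ for some slope $h\in[\mu,L]$. The step thus multiplies the error by $1-\eta h$, which lies in $[0,1-\eta\mu]$. The following proof works for every $d$.

*Proof.* Translate so that $w^*=0$. Put $g=\nabla f(w)$, $u=w-\eta g$ and $r=\|w\|$. We may assume $u\ne0$, and then $r>0$. Let $z=ru/\|u\|$, so that $0,w,z$ form an isosceles triangle. We use one inequality on each side.

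On the two equal sides, (3) reads

$$f(w)-f(0)\le\langle g,w\rangle-\frac\mu2r^2,\qquad f(0)-f(z)\le-\frac\mu2r^2.\tag{5}$$

On the base $v=z-w$, apply the mean value theorem to $\psi(x)=\frac12\|x\|^2-\eta f(x)$. Since $\|z\|=\|w\|$, we have $\psi(z)-\psi(w)=\eta(f(w)-f(z))$. So for some $s\in(0,1)$,

$$\begin{aligned}\eta\big(f(w)-f(z)\big)&=\langle w+sv-\eta\nabla f(w+sv),\,v\rangle\\&\ge\langle u,v\rangle+s(1-\eta L)\|v\|^2\ \ge\ \langle u,v\rangle,\end{aligned}\tag{6}$$

where the first inequality uses (2) and Cauchy–Schwarz. By (6) and then (5),

$$r\|u\|=\langle u,w\rangle+\langle u,v\rangle\le\langle u+\eta g,\,w\rangle-\eta\mu r^2=(1-\eta\mu)r^2.$$

Divide by $r$. □

**Theorem 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $0\le\eta\le1/L$. With $C=1/(2B_{\mathsf{epoch}})$, PAC-private gradient descent satisfies*

$$\mathbb E\big[\|e_{t+1}\|^2\mid w_t\big]\le(1-\eta\mu)^2\|e_t\|^2+\eta^2(C+1)\,\mathsf{Var}_S[\nabla f_S(w_t)].\tag{7}$$

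*In particular, the bound holds with $1-\eta\mu$ in place of $(1-\eta\mu)^2$, which is Theorem 4 of [1].*

*Proof.* Insert Lemma 2 into Lemma 1. The last claim follows from $0\le1-\eta\mu\le1$. □

**Remark.** *The bound (7) is attained. If $\phi_i(w)=\frac\mu2\|w-b_i\|^2$ for some points $b_i$, then $\nabla f(w_t)=\mu e_t$, and Lemma 1 gives equality.*

**Remark.** *For $d\ge2$ and $\mu<L$, any proof must use the hypotheses somewhere off the line through $w^*$ and $w$. Take $w^*=0$, $w=(1,0)$ and $g=(\mu,\sqrt{L^2-\mu^2})$. Assign the value $\mu s^2/2$ and the gradient $sg$ to each point $sw$. These data satisfy (2) and (3) along the whole line. Yet $\|w-g/L\|^2=2(1-\mu/L)$, which violates even the weaker contraction bound at $\eta=1/L$.*

### 3.3. Error over a Finite Horizon

Iterating Theorem 1 recovers and tightens the bound from which [1] selects its step size.

**Corollary 1.** *Fix $w_0$, let $0<\eta\le1/L$, and put $\rho=1-\eta\mu$. If $\mathsf{Var}_S[\nabla f_S(w)]\le\sigma^2$ for all $w$, then for $T\ge1$,*

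$$\begin{aligned}\mathbb E\|e_T\|^2&\le\rho^{2T}\|e_0\|^2+\frac{\eta(C+1)\sigma^2}{\mu(2-\eta\mu)}\big(1-\rho^{2T}\big)\\&\le\rho^{T}\|e_0\|^2+\frac{\eta(C+1)\sigma^2}{\mu}\big(1-\rho^{T}\big).\end{aligned}$$

Appendix A contains the summation. The second line is the function $J_{T,B}(\eta)$ of [1, Corollary 2], which [1, Theorem 5] approximately minimizes. For fixed $C$, the first line lowers its limit as $T\to\infty$ by the factor $2-\eta\mu$. Appendix B gives a short derivation of the corresponding tuning rule for ridge regression.

## 4. Related Work

**Proofs of contraction.** Any contraction bound for noiseless gradient descent can be combined with Lemma 1. Table 1 therefore compares Lemma 2 with the standard proofs of such bounds. The *descent lemma* is the quadratic upper bound on $f$ obtained by integrating (2).

TABLE 1. WHAT EACH PROOF NEEDS BEYOND (2) AND (3).

| Proof | Intermediate steps | Extra hypothesis | Factor |
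|---|---|---|---|
| [1]; also [7, Thm. 3.3] | Descent lemma, co-coercivity, expanded square | None needed | $1-\eta\mu$ |
| [4, Thm. 3.6], first proof | Descent lemma, gradient-norm bound, expanded square | None | $1-\eta\mu$ |
| Via [8, Thm. 2.1.12] | Descent lemma, co-coercivity, its strongly convex form, expanded square | None | $(1-\eta\mu)^2$ |
| [4, Thm. 3.6], second proof | Hessian bounds, spectral theorem, mean value inequality | Twice differentiable | $(1-\eta\mu)^2$ |
| Lemma 2 | Inequality (6), or only the slope bound if $d=1$ | None | $(1-\eta\mu)^2$ |

The Hessian proof is short, but it does not cover all the functions in the theorem. The closest competitor is the first proof in [4], which also uses three points. It applies the descent lemma at $w-\nabla f(w)/L$ to derive $\|\nabla f(w)\|^2\le2L(f(w)-f(w^*))$. It then expands the squared error, substitutes this bound and (3), and discards a multiple of $f(w)-f(w^*)$.

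Our inequality (6) is the descent lemma on one chord, so the two proofs share that ingredient. The saving comes afterwards. With the third point at distance $r$ from $w^*$, the three inequalities add up directly to the conclusion, and they give the optimal constant.

**Sources of the ideas.** Wachsmuth and Wachsmuth [6, Theorem 3.1, (ii)⇒(iv)] use an equidistant auxiliary point to show that a convex function with a quadratic upper bound has a Lipschitz gradient. Lemma 2 is in essence their estimate, carried out for $\psi$ at the minimizer of $f$. The function $\psi$ is familiar from work on the Baillon–Haddad theorem [9]. Splitting a step into a contraction and centered noise, and bounding the scalar contraction by a slope, goes back at least to Dvoretzky [5]. The symmetry argument in Lemma 1 is standard in survey sampling [10].

**Automated simplification.** Berg Thomsen et al. [11] search for short proofs by sparsifying semidefinite certificates. Their result for gradient descent concerns function values and starts from the interpolation inequalities, which already imply co-coercivity.

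## 5. Conclusions

The convergence theorem for PAC-private gradient descent follows from two facts. Privatization multiplies the variance of a step by $C+1$ and leaves its mean unchanged. The mean step multiplies the distance to the minimizer by at most $1-\eta\mu$. Each takes a few lines from the definitions, and together they give a bound that is attained.

Like [1, Theorem 4], our result assumes a fresh subset at each iteration. If one secret subset is reused, as in [1, Appendix I], then $S$ and $w_t$ are dependent and Lemma 1 no longer applies.

## Appendix A. Proof of Corollary 1

*Proof.* Taking expectations in (7) and iterating gives

$$\mathbb E\|e_T\|^2\le\rho^{2T}\|e_0\|^2+\eta^2(C+1)\sigma^2\sum_{k=0}^{T-1}\rho^{2k}.$$

Summing the series with $1-\rho^2=\eta\mu(2-\eta\mu)$ gives the first bound. Since $0\le\rho<1$, replacing $\rho^2$ by $\rho$ cannot decrease any term. Summing with $1-\rho=\eta\mu$ then gives the second. □

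## Appendix B. The Ridge Parameter

This appendix is independent of Theorem 1. Let $y_i=w^*x_i+\epsilon_i$ with $w^*\ne0$ and the $x_i$ not all zero. The errors are independent and centered, with variance $\sigma_\epsilon^2>0$. For an independent Poisson sample $S$ and $\lambda>0$, put

$$H=\sum_{i\in S}x_i^2,\qquad\hat w=\frac{\sum_{i\in S}x_iy_i}{H+\lambda},\qquad a=\frac{(C+1)\sigma_\epsilon^2}{w^{*2}},$$

where now $C=1/(2B)$. Given $S$, the error $\hat w-w^*$ has mean $-w^*\lambda/(H+\lambda)$ and variance $\sigma_\epsilon^2H/(H+\lambda)^2$. By the law of total variance, the privatized error considered in [1] is

$$\mathsf{Bias}(\hat w)^2+(C+1)\mathsf{Var}[\hat w]=w^{*2}\,\mathbb E\Big[\frac{\lambda^2+aH}{(H+\lambda)^2}\Big]+Cw^{*2}\,\mathsf{Var}\Big[\frac{\lambda}{H+\lambda}\Big].$$

The approximate optimum in [1, Theorem 3] is obtained by dropping the last term, and we make no claim about the accuracy of that step. The remaining term is minimized exactly at $\lambda=a$, because for every $S$,

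$$\frac{\lambda^2+aH}{(H+\lambda)^2}=\frac{a}{H+a}+\frac{H(\lambda-a)^2}{(H+a)(H+\lambda)^2}.$$

This is the parameter found in [1]. For $C=0$ it is the classical choice of [12].
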